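\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Globally Optimal Strategy Iteration for Parity Games:\\ Tight Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how to choose the switches of strategy iteration so that the total number of improvement steps is minimal. Luttenberger called such a choice ``globally optimal'' and observed that no efficient algorithm for it is known. In a parity game in which player $0$ owns $n$ nodes, $n$ steps always suffice.

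We show that, for every $0<\eps<1$, it is NP-hard to tell whether a given strategy can be made optimal in $8$ steps or needs $n-n^{\eps}$ steps. This holds on acyclic arenas with out-degree five and two colors in which the opponent never has a choice. It carries over to policy iteration for deterministic Markov decision processes with any fixed rational discount factor.

For acyclic arenas we determine how many of the $n$ steps a polynomial-time rule can be guaranteed to save when $8$ steps suffice. It can save any constant number but, unless $\mathrm{FPT}=\mathrm{W}[1]$, no computable unbounded number. For out-degree five it can save any multiple of $\log n$ but, under the exponential time hypothesis, no efficiently computable number that grows faster.

Finally, we consider the usual initial strategy, which surrenders everywhere. If two steps suffice on an acyclic arena, we find a solution with $\lceil n/2\rceil+1$ steps in polynomial time. Achieving $(1/2-\eps)n$ steps is NP-hard, already for three colors and out-degree two.
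\end{abstract}

\section{Introduction}

A parity game is played by two players, $0$ and $1$, who move a token along the edges of a finite directed graph. Each node has an owner, who picks the next edge, and a natural number as its color. Player $0$ wins if the largest color seen infinitely often is even. Throughout, $n$ is the number of nodes of player $0$.

Strategy iteration solves these games by local search. It evaluates the current strategy of player $0$, finds the edges which look at least as good as those in use, and switches to some of them. It stops when no edge looks strictly better. The method goes back to policy iteration for Markov decision processes \cite{How60}. We use the formulation of Luttenberger \cite{Lut08}, which combines the valuation of V{\"o}ge and Jurdzi{\'n}ski \cite{VJ00} with the option to surrender introduced by Bj{\"o}rklund, Sandberg, and Vorobyov \cite{BSV04}.

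Everything depends on which switches are made, and \cite{Lut08} distinguishes two ideals. A choice is \emph{locally optimal} if the next strategy is as good as possible. It is \emph{globally optimal} if it minimizes the total number of steps. Luttenberger computes the locally optimal choice by means of non-deterministic strategies, which simplifies an algorithm of Schewe \cite{Sch08}. For the globally optimal choice he notes that no efficient algorithm is known.\footnote{The terminology varies. In \cite{Fri11}, ``globally optimal'' refers to Schewe's rule.}

Much has since been learned about particular rules. Friedmann \cite{Fri11} proved exponential lower bounds for the all-switches rule and for Schewe's rule. Fearnley and Savani \cite{FS18} showed that predicting the former is PSPACE-complete. Dorfman, Kaplan, and Zwick \cite{DKZ26} improved the upper bounds for energy games, and Zhong and Ye \cite{ZY26} showed that Howard's rule is not polynomial even on deterministic Markov decision processes. These results do not exclude better rules. A rule which knows an optimal strategy can finish in $n$ steps, and recent preprints solve parity and mean-payoff games in polynomial time (see \cite{Com26} and its references). One may therefore hope for an efficient rule which comes close, on every game, to the fewest steps possible on that game. We know of no earlier hardness result or non-trivial approximation algorithm for this problem.

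In this article we show that, unless $\mathrm P=\mathrm{NP}$, there is no such rule. It is NP-hard to distinguish strategies from which $8$ steps suffice from those which require $n-n^\eps$ steps (Theorem~\ref{thm:main}). The hard arenas are acyclic, apart from loops at two terminal nodes, and player $1$ has no choices in them. An optimal strategy is thus easy to compute, and the difficulty lies entirely in reaching it by few improvements.

On acyclic arenas we obtain matching bounds. If a constant number of steps suffices, then any constant number of the $n$ steps can be saved in polynomial time, and any multiple of $\log n$ if the out-degree is bounded (Theorem~\ref{thm:save}). Under standard hypotheses both savings are best possible (Theorem~\ref{thm:main}). The initial strategy which surrenders everywhere behaves differently. If two steps suffice from it on an acyclic arena, then $\lceil n/2\rceil+1$ steps can be achieved, and the factor $1/2$ cannot be improved unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:half} and~\ref{thm:two}).

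The reason for the hardness is that a better strategy can be much farther from the optimum. We build a long chain of nodes which can be repaired all at once if one distinguished node takes exactly a prescribed value. Otherwise only one node of the chain can be repaired per step. Values never decrease, so overshooting the prescribed value cannot be undone.

\paragraph{Organization:} Section~2 recalls escape arenas and their valuations. Section~3 defines the distance to the optimum and gives upper bounds. Section~4 contains the main lower bounds. Section~5 treats the usual initial strategy. Section~6 compares the results with the situation for policy iteration and the simplex method. The appendix contains an example and the proofs.

\section{Preliminaries}

A \emph{parity game arena} $\A$ is a finite directed graph with node set $V=V_0\uplus V_1$ in which every node has a color in $\N$ and at least one successor. We put $n:=|V_0|$ and write $W_0$ for the set of nodes from which player $0$ wins. The \emph{escape arena} has in addition a sink $\bot$ and an edge from every node of $V_0$ to $\bot$. Let $E_i$ be the set of its edges which leave $V_i$. Out-degrees always refer to $\A$.

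A \emph{strategy} is a set $\sigma\subseteq E_0$ with at least one edge at each node of $V_0$. It is \emph{deterministic} if it has exactly one edge at each of them. It is \emph{reasonable} if $\sigma\cup E_1$ contains no cycle whose largest color is odd. As in \cite{Lut08}, we assume that $\sigma_\bot:=V_0\times\{\bot\}$ is reasonable.

A \emph{color profile} is an integer vector indexed by the colors, or the top element $\infty$. Two vectors are compared at the largest color at which they differ. The larger entry is better if this color is even, and the smaller entry is better if it is odd. We write $\prec$ for this order and $\wp(s)$ for the unit vector of the color of $s$.

Let $\sigma$ be reasonable. A play in $\sigma\cup E_1$ which ends in $\bot$ is worth the sum of $\wp(s)$ over its other nodes, and an infinite play is worth $\infty$. The \emph{valuation} $\val_\sigma(s)$ is the least value that player $1$ can enforce from $s$. It satisfies $\val_\sigma(\bot)=0$ and
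\begin{equation}\label{eq:val}
\val_\sigma(s)=\wp(s)+
\begin{cases}
\max\{\val_\sigma(t)\mid (s,t)\in\sigma\}&\text{if }s\in V_0,\\
\min\{\val_\sigma(t)\mid (s,t)\in E_1\}&\text{if }s\in V_1.
\end{cases}
\end{equation}
We write $\sigma\preceq\sigma'$ if $\val_\sigma\preceq\val_{\sigma'}$ at every node. The sets of \emph{improvements} and of \emph{strict improvements} of $\sigma$ are
\begin{align*}
I_\sigma&:=\{(s,t)\in E_0\mid \val_\sigma(s)\preceq\wp(s)+\val_\sigma(t)\},\\
S_\sigma&:=\{(s,t)\in E_0\mid \val_\sigma(s)\prec\wp(s)+\val_\sigma(t)\}.
\end{align*}
We call $\sigma$ \emph{optimal} if $S_\sigma=\emptyset$. By (\ref{eq:val}) we always have $\sigma\cap S_\sigma=\emptyset$, and $\sigma\subseteq I_\sigma$ if $\sigma$ is deterministic.

\begin{fact}[{\cite[Section 4 and Appendix B]{Lut08}}]\label{fact:basic}
Let $\sigma$ and $\sigma'$ be reasonable.
\begin{enumerate}
\item[(a)] $\val_\sigma$ can be computed in polynomial time.
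\item[(b)] If $\sigma'\subseteq I_\sigma$, then $\sigma\preceq\sigma'$.
\item[(c)] If $\sigma'\cap S_\sigma=\emptyset$, then $\sigma'\preceq\sigma$.
\item[(d)] Replacing edges of a deterministic $\sigma$ by strict improvements gives a reasonable strategy whose value is strictly larger at the switched nodes.
\item[(e)] An optimal strategy has value $\infty$ exactly on $W_0$.
\end{enumerate}
\end{fact}

By (c), all optimal strategies have the same valuation $\val^*$. By (d), one of them is deterministic.

\section{Runs and Distances}

\begin{definition}
A \emph{run} with $l$ steps is a sequence $\sigma_0,\ldots,\sigma_l$ of reasonable strategies with $\sigma_{i+1}\subseteq I_{\sigma_i}$. It is \emph{complete} if $\sigma_l$ is optimal. It is \emph{strict} if all $\sigma_i$ are deterministic and $\sigma_{i+1}\setminus\sigma_i\subseteq S_{\sigma_i}$. The \emph{distance} $\dist(\sigma)$ is the least number of steps of a complete run from $\sigma$. A step is \emph{globally optimal} if it decreases the distance.
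\end{definition}

One could forbid non-strict switches, or stop as soon as all of $W_0$ is won. The following notions make our lower bounds independent of such conventions.

\begin{definition}
A deterministic reasonable strategy $\sigma$ is \emph{$k$-close} if there is a strict complete run from $\sigma$ with at most $k$ steps. It is \emph{$g$-far} if every run from $\sigma$ with fewer than $g$ steps leaves some node of $W_0$ with a finite value.
\end{definition}

Non-deterministic strategies do not shorten runs.

\begin{lemma}\label{lem:det}
For every run $\sigma_0,\ldots,\sigma_l$ there is a run of deterministic strategies $\sigma_i'\subseteq\sigma_i$ with the same valuations.
\end{lemma}

Part (a) of the next proposition is well known (cf.\ \cite{VJ00,Fri11}), and the test in (b) is the locally optimal step of \cite{Lut08,Sch08}.

\begin{proposition}\label{prop:upper}
Let $\sigma$ be deterministic and reasonable.
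\begin{enumerate}
\item[(a)] $\sigma$ is $n$-close. Given a deterministic optimal strategy, a corresponding run can be computed in polynomial time.
\item[(b)] Whether $\dist(\sigma)\le1$ can be decided in polynomial time. Deciding whether $\dist(\sigma)\le k$ is in NP.
\end{enumerate}
\end{proposition}

An arena has no dead ends, so it always contains cycles. We call it \emph{acyclic} if these are only loops at two terminal nodes which have no other successors in $\A$: a node $z\in V_0$ of color $1$, and a node $\top\in V_1$ of even color. A strategy is then reasonable iff it avoids the loop at $z$, and this loop is never an improvement. We have $\val_\sigma(z)=\wp(z)$ and $\val_\sigma(\top)=\infty$. All other values, and also $\val^*$, follow by backward induction.

On these arenas, exhaustive search near the terminals saves a few steps.

\begin{theorem}\label{thm:save}
Let $\A$ be acyclic with out-degree at most $\Delta$, let $\sigma$ be deterministic with $\dist(\sigma)\le k$, and let $q\le n$. A complete run from $\sigma$ with at most $n-q+k$ steps can be computed in time $(\Delta+1)^{kq}\cdot\mathrm{poly}(|\A|,k)$.
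\end{theorem}

For fixed $k$ we can thus save any constant number of steps in polynomial time. If $\Delta$ is fixed as well, we can save any multiple of $\log n$. We show next that this is all.

\section{Arenas with a Single Player}

It is convenient to describe the hard instances by edge weights. We order $\Z^r$ by comparing at the largest coordinate at which two vectors differ, and we identify an integer $j$ with $(j,0,\ldots,0)$. Then $a\succ b$ implies $a\succeq b+1$. Only Theorem~\ref{thm:main}(c) needs $r>1$.

A \emph{weighted arena} is an acyclic directed multigraph with edge weights $w(e)\in\Z^r$ whose only dead ends are $z$ and possibly $\top$. The other nodes are \emph{inner} nodes. A strategy picks one edge at every inner node. The value $\val(s)$ is the weight of the resulting path from $s$ if this path ends in $z$, and $\infty$ otherwise. An edge $e$ from $s$ to $t$ is an improvement if $w(e)+\val(t)\succeq\val(s)$, and a strict improvement if the inequality is strict. Runs are defined as before, and values do not decrease along them.

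\begin{lemma}\label{lem:translate}
Let a weighted arena with $n-1$ inner nodes be given, with weights in unary. One can compute in polynomial time an acyclic parity game arena with the following properties.
\begin{enumerate}
\item[(a)] Player $0$ owns $z$ and the inner nodes, which keep their out-degrees. Every node of player $1$ has one successor. Only the colors $1,2,4,\ldots,2r$ occur.
\item[(b)] The strategies of the weighted arena correspond to the deterministic strategies which escape exactly at $z$. This correspondence preserves improvements, strict improvements, and the value $\infty$. For these strategies, escaping at an inner node is never an improvement.
\end{enumerate}
\end{lemma}

By Lemmas~\ref{lem:det} and~\ref{lem:translate}, it suffices to study runs in weighted arenas.

\subsection{Hitting a Target Value}

\begin{definition}
A \emph{gadget} is a weighted arena $\B$ without $\top$, together with an initial strategy, a node $x$, and a target $T\in\Z^r$ which is smaller than the optimal value of $x$. A run from the initial strategy \emph{hits} if $x$ has value $T$ at some time. The gadget is \emph{$t$-fast} if it has a strict complete run with $t+2$ steps in which $x$ has value $T$ after step $t$.
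\end{definition}

Given a gadget and $L\ge1$, we define the weighted arena $\B[L]$. Put $\lambda:=2L+3$, multiply all weights of $\B$ by $\lambda$, and add nodes $\rho,p,v_1,\ldots,v_L$ and $v_0:=\top$. In the following table, $t\,[w]$ stands for an edge of weight $w$ to $t$.
\[
\begin{array}{l|l|l}
\text{node}&\text{initial edge}&\text{other edges}\\\hline
\rho& z\,[\lambda T]& z\,[\lambda T+2L+2]\\
p&\rho\,[0]& x\,[1]\\
v_j\ \ (1\le j\le L)& p\,[j]&\rho\,[-j],\quad v_{j-1}\,[0]
\end{array}
\]
Player $0$ wins $v_L$ by using all \emph{chain edges} $(v_j,v_{j-1})$. While the $v_j$ point to $p$, their values increase with $j$, which blocks the chain edges. If they point to $\rho$, their values decrease with $j$, and all chain edges are improvements at once. To get there, the value of $\rho$ has to exceed that of $p$. So $p$ must leave $\rho$ for $x$, and $x$ must be neither too low nor too high.

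\begin{lemma}\label{lem:chain}
Consider runs from the initial strategy of $\B[L]$.
\begin{enumerate}
\item[(a)] If the gadget is $t$-fast, there is a strict complete run with $t+3$ steps.
\item[(b)] If a run has fewer than $L$ steps and its restriction to $\B$ does not hit, then $v_L$ still uses its initial edge at the end, and so has a finite value.
\end{enumerate}
\end{lemma}

\begin{remark}
A gadget with one inner node already shows that the locally optimal step can increase the distance from at most $4$ to at least $n-5$. This example is given in Appendix~A.
\end{remark}

\subsection{Two Gadgets}

The first gadget uses only small integers. It is related to the problem of paths with forbidden pairs \cite{GMO76}, but here the prohibitions arise from the order in which edges become improvements.

Let $\varphi$ be a 3-CNF formula with $N$ variables and $m\ge1$ clauses. Put
\[
D:=N+m+1,\qquad \Gamma:=(m+1)D,\qquad M:=3\Gamma,\qquad T:=D+N+m.
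\]
The gadget $\B_\varphi$ has the following nodes, where $d_0:=c_N$ and $x:=d_m$.
\[
\begin{array}{l|l|l}
\text{node}&\text{initial}&\text{other edges}\\\hline
c_0& z\,[\Gamma]&\\
q_\ell\ \ (\ell\text{ a literal of variable }i)& z\,[0]& c_{i-1}\,[M]\\
c_i\ \ (1\le i\le N)& z\,[0]& q_\ell\,[1-M]\text{ for both literals }\ell\text{ of }i\\
u_{k,\ell}\ \ (\ell\text{ in clause }k)& q_{\neg\ell}\,[0]& d_{k-1}\,[-D]\\
d_k\ \ (1\le k\le m)& z\,[0]& c_N\,[-kD],\ \ u_{k,\ell}\,[1]\text{ for }\ell\text{ in clause }k
\end{array}
\]
To make $c_N$ large, one has to raise a node $q_\ell$ for every variable. To reach $T$, the path from $x$ then has to pass through a node $u_{k,\ell}$ of every clause and go on to $d_{k-1}$. If $q_{\neg\ell}$ has been raised, this is impossible without overshooting.

\begin{lemma}\label{lem:sat}
The optimal value of $x$ in $\B_\varphi$ exceeds $T$. If $\varphi$ is satisfiable, $\B_\varphi$ is $5$-fast. Otherwise no run of $\B_\varphi$ hits.
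\end{lemma}

The second gadget has very few inner nodes. It uses the standard encoding of cliques by vector sums (cf.\ \cite{ALW14}). In the \emph{multicolored clique} problem, the vertices of a graph are partitioned into $h$ classes, and one asks for a clique with a vertex in each class. This problem is W[1]-hard with parameter $h$ \cite{FHRV09}.

\begin{lemma}\label{lem:clique}
From an instance of multicolored clique one can compute in polynomial time a gadget with $h+\binom h2$ inner nodes and weights in unary. It is $1$-fast if the clique exists, and otherwise none of its runs hits.
\end{lemma}

\subsection{Bounds on the Number of Saved Steps}

The exponential time hypothesis (ETH) implies that 3-SAT with $N$ variables and $m$ clauses cannot be decided in time $2^{o(N+m)}$ \cite{IPZ01}.

\begin{theorem}\label{thm:main}
Consider acyclic parity game arenas in which every node of player $1$ has a single successor, given together with a deterministic reasonable strategy $\sigma$.
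\begin{enumerate}
\item[(a)] For every $0<\eps<1$ it is NP-hard to distinguish whether $\sigma$ is $8$-close or $(n-n^\eps)$-far. This holds for out-degree at most five and the colors $1$ and $2$ only.
\item[(b)] Let $f:\N\to\N$ be computable in time polynomial in $n$, with $f(n)/\log n\to\infty$. Under ETH, no polynomial-time algorithm distinguishes on the same arenas whether $\sigma$ is $8$-close or $(n-f(n))$-far.
\item[(c)] Let $f:\N\to\N$ be computable and unbounded, and let out-degree and colors be unrestricted. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm distinguishes whether $\sigma$ is $4$-close or $(n-f(n))$-far.
\end{enumerate}
\end{theorem}

By a \emph{rule} we mean any algorithm which returns the next strategy of a run. It may inspect the arena, the run so far, and an optimal strategy.

\begin{corollary}\label{cor:rules}
Computing a globally optimal step is NP-hard. Moreover, put $f(n):=n^\eps$ in case (a) of Theorem~\ref{thm:main}. In each of the three cases, assuming $\mathrm P\ne\mathrm{NP}$, ETH, and $\mathrm{FPT}\neq\mathrm W[1]$ respectively, no polynomial-time rule finishes in fewer than $n-f(n)$ steps on all the close instances.
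\end{corollary}

Cases (b) and (c) match the two savings of Theorem~\ref{thm:save}.

\section{Starting from the Escape Strategy}

Strategy iteration is usually started from $\sigma_\bot$. A node which escapes keeps its value whatever happens elsewhere. A rule can exploit this by holding back half of the nodes and then repairing both halves side by side.

\begin{theorem}\label{thm:half}
If $\A$ is acyclic and $\dist(\sigma_\bot)\le2$, then a complete run from $\sigma_\bot$ with at most $\lceil n/2\rceil+1$ steps can be computed in polynomial time.
\end{theorem}

With the help of player $1$ we can show that the factor $1/2$ is best possible.

\begin{theorem}\label{thm:two}
Let $0<\eps<1/2$, and consider acyclic arenas of out-degree at most two with the colors $0,1,2$.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish whether $\sigma_\bot$ is $2$-close or $(1/2-\eps)n$-far.
\item[(b)] It is NP-hard to distinguish whether a given strategy is $2$-close or $(1-\eps)n$-far.
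\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:upper}(b), this shows that deciding $\dist(\sigma)\le k$ is in P for $k=1$ and NP-complete for $k=2$. The proof starts from the following consequence of the PCP theorem \cite{AS98,ALMSS98}, obtained by the reduction of \cite{FGLSS96}.

\begin{fact}\label{fact:pcp}
Let $0<\delta<1$. Given a graph $H$ whose vertices are partitioned into non-empty classes $C_1,\ldots,C_K$, it is NP-hard to distinguish whether some independent set meets all classes, or every independent set meets at most $\delta K$ classes.
\end{fact}

We may assume that $H$ has an edge. Let $L$ be a multiple of $K$, and let $i(j)\in\{1,\ldots,K\}$ be congruent to $j$ modulo $K$. The arena $\A_{H,L}$ has the terminals $z$ and $m_0:=\top$, and the following nodes, where $1\le j\le L$.
\begin{center}
\begin{tabular}{l|c|l}
node&owner&successors\\\hline
$x_u$ ($u$ a vertex of $H$)&0&a path to $z$ through two nodes of color $2$\\
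$o_{uu'}$ ($uu'$ an edge of $H$)&0&$x_u$, $x_{u'}$\\
$y$&1&all nodes $o_{uu'}$\\
$g_i$ ($1\le i\le K$)&1&all $x_u$ with $u\in C_i$\\
$a_j$&1&$y$, and a path to $g_{i(j)}$ through one node\\
&&of color $2$ and $2j$ nodes of color $1$\\
$b_j$&1&$m_{j-1}$\\
$v_j$&0&$a_j$, $b_j$\\
$m_j$&1&$v_j$, $m_{j-1}$
\end{tabular}
\end{center}
The nodes $z$ and $b_j$ have color $1$, and the other named nodes have color $0$. The nodes on the paths belong to player $1$. Nodes of player $1$ with more than two successors are replaced by binary trees of his nodes of color $0$.

The node $y$ can be large only if the vertices $u$ for which $x_u$ still escapes form an independent set. If this set meets all classes, the values of the $a_j$ decrease with $j$, and all edges $(v_j,b_j)$ can be switched together. For the classes which it misses, the $a_j$ have essentially equal values, and at most two of their edges $(v_j,b_j)$ can be switched per step.

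\section{Comparison with Policy Iteration and the Simplex Method}

In a deterministic Markov decision process every action has a reward and a successor state. A step of policy iteration may pass to any policy whose actions have non-negative advantage under the current values. A weighted arena with $r=1$ is essentially such a process, so Theorem~\ref{thm:main}(a) does not depend on color profiles.

\begin{corollary}\label{cor:mdp}
Fix $0<\eps<1$ and a rational discount factor $0<\gamma<1$. Let a deterministic Markov decision process and a policy be given, and let $n$ be the number of states with more than one action. It is NP-hard to distinguish whether policy iteration can reach an optimal policy in $8$ steps or needs at least $n-n^\eps$ steps. The same holds for the total reward in acyclic processes with polynomially bounded integer rewards.
\end{corollary}

The closest earlier results we know concern optimal pivot rules for linear programming. De Loera, Kafer, and Sanit{\`a} \cite{DKS22} showed that shortest monotone paths to the optimum of a polytope are NP-hard to approximate within a factor below two. Cardinal and Steiner \cite{CS23} excluded every constant factor.

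Those results count single pivots, whose counterpart here is a single switch. That problem is easy once the optimal strategy is known and unique. By the proof of Proposition~\ref{prop:upper}(a), the least number of single switches is then the number of nodes at which the two strategies differ. The hardness in this article comes from the freedom to switch many nodes at once.

\section{Conclusions}

We have shown that the globally optimal improvements considered in \cite{Lut08} are NP-hard to compute, and that the least number of steps is hard to approximate over almost its whole range from $8$ to $n$. On acyclic arenas the lower bounds are matched by algorithms, under the stated hypotheses. From an arbitrary strategy at constant distance one can save a constant number of steps, or a logarithmic number for bounded out-degree. From $\sigma_\bot$ at distance two one can save about half of them.

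The lower bounds apply to general arenas as well, but we have proved the matching algorithms only for acyclic ones. We also leave open whether the factor $1/2$ can be attained from $\sigma_\bot$ when the distance is a constant larger than two.

\appendix

\section{Example: Comparison with All Profitable Switches}

Let the gadget consist of one inner node $x$ with edges of weight $0$, $1$, and $2$ to $z$. The first edge is initial, and $T=1$. The parity game arena obtained from $\B[L]$ has $n=L+4$. The following table lists the values along a strict complete run in $\B[L]$, where $\lambda=2L+3$.
\[
\begin{array}{c|l|c|c|c|c}
\text{step}&\text{switched nodes}&x&\rho&p&v_j\\\hline
0&&0&\lambda&\lambda&\lambda+j\\
1&x&\lambda&\lambda&\lambda&\lambda+j\\
2&\rho,\ p&\lambda&2\lambda-1&\lambda+1&\lambda+1+j\\
3&x,\ \text{all }v_j&2\lambda&2\lambda-1&2\lambda+1&2\lambda-1-j\\
4&\text{all }v_j&2\lambda&2\lambda-1&2\lambda+1&\infty
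\end{array}
\]
The heuristic ``all profitable switches'' instead passes from the initial strategy $\sigma$ to $I_\sigma$, which takes $x$ from $0$ directly to $2\lambda$. No run which begins in this way hits. By Lemma~\ref{lem:chain}(b) we get $\dist(I_\sigma)\ge L-1=n-5$, although $\sigma\preceq I_\sigma$ and $\dist(\sigma)\le4$.

\section{Missing Proofs}

\subsection{Runs and Distances}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\sigma_i'$ keep, at every node, one edge of $\sigma_i$ which attains the maximum in (\ref{eq:val}). Then $\sigma_i'$ is reasonable, it is contained in $I_{\sigma_i}$, and it avoids $S_{\sigma_i}$. By Fact~\ref{fact:basic}(b) and (c) it has the same valuation as $\sigma_i$. Since $I_\sigma$ depends only on $\val_\sigma$, the $\sigma_i'$ form a run.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) Let $\sigma^*$ be deterministic and optimal. If $\sigma^*\cap S_\sigma=\emptyset$, then $\val_\sigma=\val^*$ by Fact~\ref{fact:basic}(c), and $\sigma$ is optimal. Otherwise switch to one edge of $\sigma^*\cap S_\sigma$ and repeat. No node is switched twice.

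(b) Let $J$ consist of the edge of $\sigma$ at each node of value $\infty$, and of all improvements at the other nodes of $V_0$. Every edge $(s,t)\in J\cup E_1$ satisfies $\val_\sigma(s)\preceq\wp(s)+\val_\sigma(t)$. If a cycle in $J\cup E_1$ contains a node of value $\infty$, all its nodes therefore have this value, and it lies in $\sigma\cup E_1$. Otherwise summing the inequalities shows that its profile is $\succeq0$. In both cases its largest color is even, so $J$ is reasonable.

Let $\sigma'\subseteq I_\sigma$ be reasonable. Each of its edges belongs to $J$ or leaves a node with $\val_J=\infty$. Thus $\sigma'\cap S_J=\emptyset$, and so $\sigma'\preceq J$. It follows that $\dist(\sigma)\le1$ iff $J$ is optimal. For membership in NP, guess a run with at most $\min(k,n)$ steps.
\end{proof}

In an acyclic arena we number $V_0$ as $s_1,\ldots,s_n$ so that $s_j$ is reachable from $s_i$ only if $j\le i$. We call $(s,t)\in E_0$ an \emph{optimal edge} if $\val^*(s)=\wp(s)+\val^*(t)$. By backward induction, a deterministic strategy is optimal iff all its edges are optimal. Moreover:
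\begin{itemize}
\item[$(*)$] If $s_1,\ldots,s_{i-1}$ use optimal edges, then every optimal edge at $s_i$ is an improvement.
\end{itemize}
Indeed, the target of such an edge already has its optimal value.

\begin{proof}[Proof of Theorem~\ref{thm:save}]
By Lemma~\ref{lem:det} there is a complete run from $\sigma$ with $k$ steps whose strategies are deterministic. Omit its switches at $s_{q+1},\ldots,s_n$. This does not change the values of $s_1,\ldots,s_q$ or of their successors. So we still have a run, and at its end these $q$ nodes use optimal edges. We find a run with this property by trying the at most $(\Delta+1)^{kq}$ sequences of choices at $s_1,\ldots,s_q$. By $(*)$ we can then switch $s_{q+1},\ldots,s_n$ to optimal edges, one per step.
\end{proof}

\subsection{Arenas with a Single Player}

\begin{proof}[Proof of Lemma~\ref{lem:translate}]
Let $\mathrm{ht}(s)$ be the largest number of edges on a path from $s$. Let $W$ exceed the absolute value of every entry of every weight by at least $2$. Add $(\mathrm{ht}(s)-\mathrm{ht}(t))W$ to all entries of the weight of each edge from $s$ to $t$. This adds the same vector to the weights of all paths from $s$ to $z$, so it changes no comparison at $s$. Now all entries are at least $2$.

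Give $z$ color $1$, and give $\top$ and the inner nodes color $2$. Add loops at $z$ and $\top$. Subdivide an edge of weight $(w_1,\ldots,w_r)$ by nodes of player $1$: use $w_1-1$ nodes of color $2$, and $w_i$ nodes of color $2i$ for every $i\ge2$. The profile of a play from $s$ which escapes at $z$ then consists of its weight at the even colors and of a $1$ at color $1$. Hence values compare in the same way in both arenas. From an inner node such a play visits color $2$ at least twice, so it is strictly better than escaping at once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) Perform the first $t$ steps of the gadget's run. Now $x$, $\rho$, and $p$ have value $\lambda T$. In step $t+1$ switch $p$ to $x$ and $\rho$ to its heavier edge. Both switches are strict.

Now $v_j$ has value $\lambda T+1+j$, and its edge to $\rho$ offers $\lambda T+2L+2-j$, which is larger. In step $t+2$ switch all $v_j$ to $\rho$. Afterwards $\val(v_{j-1})\succ\val(v_j)$ for every $j$, so in step $t+3$ we can switch to all chain edges. Alongside steps $t+2$ and $t+3$, perform the last two steps of the gadget's run.

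At the end all $v_j$ have value $\infty$, and neither $\B$ nor $\rho$ has a strict improvement. The optimal value of $x$ is at least $\lambda T+\lambda$, which exceeds $\val(\rho)$. So $p$ has none either.

(b) We claim that $\val(p)\succeq\val(\rho)$ at all times. This is clear when $p$ points to $\rho$. Suppose that $p$ points to $x$. Just before it first did so, we had $\val(x)+1\succeq\val(p)\succeq\lambda T$. At that time $\val(x)=\lambda a$ for some $a\in\Z^r$. As $\lambda>1$, we get $a\succeq T$. As the run does not hit, we get $a\succeq T+1$. From then on $\val(x)\succeq\lambda T+\lambda\succ\val(\rho)$, which proves the claim.

Let $j\ge2$, and suppose that $v_j$ and $v_{j-1}$ both use their initial edges. Then $v_j$ has value $\val(p)+j$. Its other edges offer $\val(\rho)-j$ and $\val(p)+j-1$, so neither is an improvement. By induction on $t$, the nodes $v_{t+1},\ldots,v_L$ still use their initial edges after $t$ steps.
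\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
The path through $d_m$, $u_{m,\ell}$, $q_{\neg\ell}$, and $c_{i-1}$ to $z$ has weight at least $M+1>T$. This proves the first statement.

All initial values are non-negative, and hence all values in a run are. Call $q_\ell$ \emph{raised} if it uses its second edge. A raised node has value at least $M$, and any other $q_\ell$ has value $0$. So a raised node stays raised.

\emph{Satisfiable formulas.} Fix a satisfying assignment and a true literal $\ell_k$ in each clause $k$. Make the following steps.
\begin{enumerate}
\item Raise $q_\ell$ for all true literals $\ell$.
\item Switch every $c_i$ with $i\ge1$ to its raised successor. This edge offers at least $1$, against the current value $0$. Now $\val(c_i)=\Gamma+i$.
\item Switch every $d_k$ with $k\ge1$ to $c_N$. Its value rises from $0$ to $\Gamma+N-kD$.
\item Switch every $u_{k,\ell_k}$ to $d_{k-1}$. Its value rises from $0$ to $\Gamma+N-kD$.
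\item Switch every $d_k$ with $k\ge1$ to $u_{k,\ell_k}$. This edge offers $1$ more than the current one. Now $\val(d_k)=\Gamma+N-kD+k<2\Gamma$, and in particular $\val(d_m)=T$.
\item Raise the remaining $q_\ell$. The values of the $c_i$, the $d_k$, and the $u_{k,\ell_k}$ do not change.
\item Switch every $u_{k,\ell_k}$ back to $q_{\neg\ell_k}$. If $\ell_k$ does not have the largest variable index in clause $k$, switch $d_k$ to a node $u_{k,\ell}$ for which $\ell$ has it. All these edges offer at least $M$.
\end{enumerate}
All switches are strict. At the end, $q_\ell$ and $u_{k,\ell}$ have value $M+\Gamma+i-1$, where $i$ is the variable of $\ell$. Every $d_k$ has value at most $M+\Gamma+N$. As $D>N$, no $u_{k,\ell}$ has a strict improvement. Each of the other nodes also uses a best edge. Thus the gadget is $5$-fast.

\emph{Runs which hit.} The path from $c_N$ either reaches $c_0$ or leaves for $z$ earlier. In the first case $\val(c_N)=\Gamma+N$ and every variable has a raised literal, and we call the strategy \emph{full}. In the second case $\val(c_N)\le N$.

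The path from $d_k$ alternates between edges of weight $1$ and $-D$ until one of the following happens.
\begin{itemize}
\item[(i)] It moves to $z$ or to a node $q_\ell$ which is not raised. Then $\val(d_k)\le m$.
\item[(ii)] It moves to a raised node $q_\ell$. Then $\val(d_k)\ge M-mD>2\Gamma$.
\item[(iii)] It takes the direct edge from some $d_j$ with $j\ge1$ to $c_N$, or it passes through all of the clauses $k,\ldots,1$ to $d_0$, in which case we put $j=0$. Then $\val(d_k)=\val(c_N)-kD+k-j$.
\end{itemize}
Since $N+m<D$, this gives:
\begin{equation}\label{eq:full}
\text{if }D\le\val(d_k)\le2\Gamma\text{ for some }k\ge0,\text{ then the strategy is full.}
\end{equation}

Suppose that $\val(d_m)=T$ at time $t_1$. We have $m<T<2\Gamma$ and $T=\Gamma+N-mD+m$. So case (iii) applies with $j=0$, and the strategy is full. Hence the path from $d_m$ uses an edge $(u_{k,\ell_k},d_{k-1})$ for every clause $k$, and all $d_k$ have values below $2\Gamma$ at time $t_1$. Let $t_0\le t_1$ be the first time at which the strategy is full. For each variable choose a literal which is raised at time $t_0$, and make it true.

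Fix a clause $k$. Let $t<t_1$ be the time just before $u_{k,\ell_k}$ first leaves its initial edge. The edge to $d_{k-1}$ is then an improvement, so at time $t$ we have
\[
0\le\val(q_{\neg\ell_k})=\val(u_{k,\ell_k})\le\val(d_{k-1})-D.
\]
Values do not decrease, so $\val(d_{k-1})<2\Gamma$ at time $t$. By (\ref{eq:full}) the strategy at time $t$ is full, that is, $t\ge t_0$. Also $\val(q_{\neg\ell_k})<M$, so $q_{\neg\ell_k}$ is not raised at time $t$, and hence not at time $t_0$. Therefore $\ell_k$ is true. This holds for every $k$, so $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Number the vertices $1,\ldots,N$, and let $C_1,\ldots,C_h$ be the classes. We may assume that $h\ge2$ and that any two classes are joined by an edge. We use one coordinate, with unit vector $e_{ij}$, for each ordered pair $i\ne j$. Define
\begin{align*}
A_i&:=\Big\{\textstyle\sum_{j\ne i}(N-u)\,e_{ij}\ \Big|\ u\in C_i\Big\},\\
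A_{ij}&:=\{u\,e_{ij}+u'e_{ji}\mid u\in C_i,\ u'\in C_j,\ uu'\text{ an edge}\}\qquad(i<j).
\end{align*}
Let all entries of $T$ be $N$. A choice of one vector from each of these $s=h+\binom h2$ sets has sum $T$ iff the chosen edges join the chosen vertices. So such a choice exists iff the clique does. Add to $A_1$ the vector with all entries $N+1$. It takes part in no solution, and it makes the largest sum exceed $T$.

The gadget is a path of $s$ inner nodes from $x$ to $z$. Each inner node is assigned one of the sets and has one edge to the next node for each vector in it. Initially the smallest vectors are used. The value of $x$ is always the sum of the chosen vectors, so a run can hit only if the clique exists. If it exists, one strict step leads to a solution, and a second one leads to the largest vectors. The third step switches nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
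Let $\B$ be a gadget with $s$ inner nodes, and put $f(n):=n^\eps$ in case (a). Choose $n\ge s+4$ with $f(n)\ge s+3$, and put $L:=n-s-3$. Apply Lemma~\ref{lem:translate} to $\B[L]$. The resulting arena has $n$ nodes of player $0$, its size is polynomial in $n$ and the size of $\B$, and $v_L\in W_0$. By Lemmas~\ref{lem:det} and~\ref{lem:chain}, the initial strategy is $(t+3)$-close if $\B$ is $t$-fast, and $L$-far if no run of $\B$ hits. Note that $L\ge n-f(n)$.

(a) Use $\B_\varphi$. It has $s\le3N+4m+1$, out-degree at most five, and polynomially bounded weights with $r=1$. We can choose $n$ polynomial in $s$. By Lemma~\ref{lem:sat} this is a polynomial-time reduction from 3-SAT.

(b) Use $\B_\varphi$ and the least admissible $n$. Either $n=s+4$ or $f(n-1)<s+3$. As $f(n)/\log n\to\infty$, we get $n=2^{o(s)}$. A polynomial-time algorithm would thus decide 3-SAT in time $2^{o(N+m)}$.

(c) Use the gadget of Lemma~\ref{lem:clique} and the least admissible $n$. This is a computable function of $h$. A polynomial-time algorithm would thus be a fixed-parameter algorithm for multicolored clique.
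\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
Repeating globally optimal steps at most $n$ times computes $\dist(\sigma)$, which is NP-hard by Theorem~\ref{thm:main}(a). Now suppose that there is a rule as described. In the preceding reductions, compute an optimal strategy by backward induction and simulate the rule for $L-1$ steps. It reaches an optimal strategy if the gadget is fast, and it cannot do so if no run hits. This decides the source problem within the same time bounds.
\end{proof}

\subsection{Starting from the Escape Strategy}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $\sigma_\bot,\sigma_1,\sigma_2$ be a complete run of deterministic strategies. It is used only in the analysis. Put $h:=\lceil n/2\rceil$.

In the first step, choose at $s_1,\ldots,s_h$, in this order, an edge of $I_{\sigma_\bot}$ which gives the largest new value. The other nodes keep escaping. By induction the new values of $s_1,\ldots,s_h$ are at least their values under $\sigma_1$.

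In step $1+i$, for $i=1,\ldots,h$, make two switches. First, switch $s_i$ to an optimal edge, as permitted by $(*)$. Second, if $h+i\le n$, switch $s:=s_{h+i}$ to the optimal edge whose target has the largest current value.

We show by induction on $i$ that the second switch is an improvement, and that afterwards $s_1,\ldots,s_{h+i}$ have at least their values under $\sigma_1$. Let $\val$ be the valuation before the step. The induction hypothesis and (\ref{eq:val}) give $\val(t)\succeq\val_{\sigma_1}(t)$ for every target $t$ of an optimal edge at $s$. The edge $(s,t)\in\sigma_2$ is optimal and lies in $I_{\sigma_1}$. Hence
\[
\wp(s)+\val(t)\succeq\wp(s)+\val_{\sigma_1}(t)\succeq\val_{\sigma_1}(s)\succeq\val_{\sigma_\bot}(s)=\val(s),
\]
where the last equality holds because $s$ still escapes. The chosen edge is at least as good as $(s,t)$, and values do not decrease. This proves both claims.

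After $h+1$ steps every node uses an optimal edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Fact~\ref{fact:pcp} with $\delta:=\eps/2$. In $\A_{H,L}$ we have $n=L+|V(H)|+|E(H)|+1$. Choose $L$ of polynomial size with $L\ge(1-\delta)n$. For (a) we start from $\sigma_\bot$. For (b) we start from the strategy which uses all edges $(v_j,a_j)$ and escapes elsewhere.

The \emph{reduced value} of a node is its value without the entry for color $0$. Dropping this entry is additive and weakly preserves the order. So reduced values satisfy (\ref{eq:val}), with no contribution from color $0$, and do not decrease along runs. An edge which is strictly better in reduced values is a strict improvement, and one which is strictly worse is no improvement.

Let $\alpha$ and $\beta$ be the unit vectors of the colors $1$ and $2$, and put $\eta:=2\beta+\alpha$. The nodes $x_u$, $o_{uu'}$, $y$, and $g_i$ always have reduced value $0$ or $\eta$. For every $j$ we have
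\begin{equation}\label{eq:order}
0\prec\beta+2j\alpha\prec\eta\prec\eta+\beta+2j\alpha.
\end{equation}
Under both initial strategies, the unreduced values of $x_u$ and $a_j$ are $\succ0$, since they consist of visits to color $0$ only. Hence the edges from $o_{uu'}$ to $x_u$ and from $v_j$ to $a_j$ are strictly better than escaping, initially and at all later times. The same is true of the edge which leaves $x_u$ towards $z$.

\emph{An independent set $U$ meets all classes.} In the first step, switch every $x_u$ with $u\notin U$ to its path. Let every $o_{uu'}$ point to such a node, and let every $v_j$ point to $a_j$. Now $y$ has reduced value $\eta$, and every $g_i$ has reduced value $0$. By (\ref{eq:order}), $v_j$ has reduced value $\beta+2j\alpha$. This decreases with $j$, so for $j\ge2$ the node $b_j$ has reduced value $\beta+(2j-1)\alpha$, which is better than that of $v_j$. The node $b_1$ has value $\infty$.

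In the second step, switch every $v_j$ to $b_j$ and the remaining $x_u$ to their paths. Now all $v_j$ have value $\infty$, and all $x_u$ have the same value. No strict improvement is left, so the initial strategy is $2$-close.

\emph{Every independent set meets at most $\delta K$ classes.} Consider a run at whose end $v_L\in W_0$ has value $\infty$. By Lemma~\ref{lem:det} we may assume that its strategies are deterministic. The $a_j$ always have finite values. So at the end $v_L$ points to $b_L$, and $m_{L-1}$ has value $\infty$. Then every $v_j$ has value $\infty$ and points to $b_j$.

Let $t_0$ be the first time at which $y$ has reduced value $\eta$. The vertices $u$ for which $x_u$ has reduced value $0$ at that time form an independent set. Call $j$ \emph{blocked} if this set misses $C_{i(j)}$. If there is no such time, call every $j$ blocked. At least $(1-\delta)L$ indices are blocked.

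For blocked $j$, the nodes $a_j$ and $y$ have the same reduced value at all times. Before $t_0$ this follows from the first inequality in (\ref{eq:order}). From $t_0$ on it follows from the last one, because $g_{i(j)}$ then has reduced value $\eta$.

Call a blocked index $j$ \emph{fresh} as long as $v_j$ has never pointed to $b_j$. Let $i<j$ be fresh, and suppose that $v_i$ and $v_j$ have the same reduced value $\xi$, which is finite. Player $1$ can move from $b_j$ to $v_i$, so the reduced value of $b_j$ is at most $\xi+\alpha\prec\xi$. Hence $(v_j,b_j)$ is no improvement. In one step, therefore, at most one index for each reduced value can cease to be fresh.

For fresh $j$, the reduced value of $v_j$ is $0$ or that of $y$. So at most two indices cease to be fresh per step. The run thus has at least $(1-\delta)L/2\ge(1/2-\eps)n$ steps, which proves (a).

In case (b), escaping is never an improvement at $v_j$. So $v_j$ points to $a_j$ for every fresh $j$, and only one reduced value occurs among these nodes. The run thus has at least $(1-\delta)L\ge(1-\eps)n$ steps.
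\end{proof}

\subsection{Comparison with Policy Iteration and the Simplex Method}

\begin{proof}[Proof of Corollary~\ref{cor:mdp}]
Take $\B_\varphi[L]$ with $L$ of polynomial size and $L^\eps\ge s+2$, where $s$ is the number of inner nodes of $\B_\varphi$. The number $n$ of nodes with more than one edge satisfies $L\le n\le L+s+2$, so $L\ge n-n^\eps$.

Replace the edge from $v_1$ to $\top$ by an edge to $z$ of weight $\Omega$, where $\Omega$ exceeds the sum of the absolute values of all other weights. Every optimal strategy then uses all chain edges, and the proof of Lemma~\ref{lem:chain} applies with $\Omega$ in place of $\infty$. Reading edges as actions gives the statement for the total reward.

For the discount factor $\gamma$, let $\mathrm{ht}$ be as in the proof of Lemma~\ref{lem:translate}. Turn an edge of weight $w$ from $v$ to $v'$ into a path of $\mathrm{ht}(v)-\mathrm{ht}(v')$ actions. The first has reward $\gamma^{\mathrm{ht}(v)}w$, and the others have reward $0$. Give $z$ a loop of reward $0$. By backward induction, the discounted value of $v$ under any policy is $\gamma^{\mathrm{ht}(v)}\val(v)$. The advantage of each action at $v$ is scaled by the same positive factor, so the runs are the same. The new states have a single action, and the rewards have polynomial bit length.
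\end{proof}

\end{document}
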